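\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Hd}{\mathbb{H}_{d}}
\newcommand{\Ud}{\mathbb{U}_{d}}
\newcommand{\Gd}{\mathbb{G}_{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}
\begin{document}

\title{On the recovery of a Hermitian L\'{e}vy process from its eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
The law of a L\'{e}vy process $X$ with values in Hermitian matrices is shown to be determined, up to a nonrandom unitary conjugation and transposition, by the law of its process of eigenvalues, under two assumptions. The first one is that the traceless part of $X$ is not confined to a proper subspace of the traceless matrices, and it cannot be omitted. The second one concerns the large jumps. It holds if $X$ has all exponential moments, if $X$ is centered and has some exponential moment, and, whatever the tails, if the jumps are semidefinite, for instance of rank one. Unitary invariance, a Gaussian component and a density are not needed. Under the same assumptions it is enough to know the law of $(\tr X_{t},\tr X_{t}^{2},\tr X_{t}^{3})$ on an arbitrarily short interval $[0,\varepsilon]$, while the laws of the eigenvalues at each fixed time are not enough.
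\end{abstract}

\section{Introduction}

L\'{e}vy processes in the space $\Hd$ of $d\times d$ Hermitian matrices are the dynamical counterparts of infinitely divisible random matrices. Among them are the Hermitian Brownian motion, the matrix subordinators, and the processes with rank one jumps attached to the models of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} for free infinitely divisible laws, see \cite{DPR}, \cite{PPR}. Often the object of interest is the vector $\lambda(X_{t})$ of ordered eigenvalues of $X_{t}$.

For the Hermitian Brownian motion, Dyson \cite{Dy} found an autonomous stochastic differential equation for $\lambda(X)$. Equations for the eigenvalues of other continuous matrix processes are given in \cite{Br}, \cite{KT}, and \cite{SYY} is a recent survey. P\'{e}rez-Abreu and Rocha-Arteaga \cite{PR} took up the case of a Hermitian L\'{e}vy process with triplet $(\mathcal{A},\nu,\Psi)$, studying the simultaneous jumps of the eigenvalues and their It\^{o} equation. The coefficients of that equation involve the triplet together with the eigenvectors of $X$, and in general the eigenvectors cannot be eliminated. Thus the $d$-dimensional process $\lambda(X)$ depends in an indirect way on a triplet which lives in dimension $d^{2}$.

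The purpose of this paper is to find out how much of the triplet is retained by the eigenvalues. Two losses are unavoidable, since $X$, $UXU^{\ast}$ and $UX^{\top}U^{\ast}$ have the same eigenvalues for each nonrandom unitary matrix $U$. We prove that there are no others, provided that the traceless part of $X$ is not confined to a proper subspace and that the large jumps satisfy a condition which we call $\mathbf{E}$. That is, every Hermitian L\'{e}vy process $Y$ for which $\lambda(Y)$ has the law of $\lambda(X)$ is distributed as $UXU^{\ast}$ or $UX^{\top}U^{\ast}$. Nothing is assumed about $Y$. Condition $\mathbf{E}$ holds for all processes with bounded jumps, all processes with rank one jumps, all matrix subordinators, and all centered processes with some exponential moment.

We know of no earlier result of this kind for the eigenvalues of L\'{e}vy processes. The nearest identification theorems are one-dimensional: a real random walk is determined by the laws of its positive parts. This was proved by Chaumont and Doney \cite{ChD} under conditions such as exponential moments, and by Kwa\'{s}nicki \cite{Kw} in general. Those results use only laws at fixed times. Such laws do not suffice here (Example \ref{exfixed}), and the information has to be taken from the dependence between different times.

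Our method is geometric. It uses algebras of functions which are stable under $(f,g)\mapsto\langle\nabla f,\nabla g\rangle$. Algebras of this type are familiar in the theory of equidistant foliations, see Mendes and Radeschi \cite{MR}. In a general Euclidean space they need not come from a group of isometries, as the hypersurfaces of Ferus, Karcher and M\"{u}nzner \cite{FKM} show. The rigidity that we find in $\Hd$ for $d\geq3$ is in the spirit of the homogeneity theorem of Thorbergsson \cite{Th}, although we do not use any of these results.

The paper is organized in the following way. Section 2 states the two assumptions and gives examples that delimit the problem. In Section 3 we prove that, for $d\geq3$, two points in general position which cannot be distinguished by a stable algebra of polynomials containing the traces of powers are related by a symmetry of that algebra (Theorem \ref{rigid}). In Section 4 we build such an algebra from the Laplace transforms of two Hermitian random walks. The main difficulty there is that the algebra is not centered at the origin when there is a drift, and its center has to be found. This leads to a uniqueness theorem for random walks (Theorem \ref{walk}) and to the main result (Theorem \ref{main}). In both, only the traces of the first three powers are used.

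\section{Preliminaries on Hermitian L\'{e}vy processes and their symmetries}

The space $\Hd$ is Euclidean with $\langle A,B\rangle=\tr(AB)$ and norm $\Vert\cdot\Vert$. We write $p_{k}(A)=\tr A^{k}$, $\mathrm{I}$ for the identity matrix, $e_{jk}$ for the matrix units and $\Ud$ for the unitary group. Let $\Gd$ be the compact group of all maps
\[
A\mapsto UAU^{\ast}\qquad\text{and}\qquad A\mapsto UA^{\top}U^{\ast},\qquad U\in\Ud .
\]
Each $g\in\Gd$ is a linear isometry of $\Hd$ that fixes $\mathrm{I}$ and preserves eigenvalues.

\subsection{The assumptions}

L\'{e}vy processes start at $0$ and have c\`{a}dl\`{a}g paths. As in \cite{PR}, the triplet $(\mathcal{A},\nu,\Psi)$ of $X$ is defined by $\E\,\mathrm{e}^{\mathrm{i}\langle\Theta,X_{t}\rangle}=\mathrm{e}^{t\psi(\Theta)}$, where
\[
\psi(\Theta)=\mathrm{i}\langle\Theta,\Psi\rangle-\frac{1}{2}\langle\Theta,\mathcal{A}\Theta\rangle+\int_{\Hd}\Big(\mathrm{e}^{\mathrm{i}\langle\Theta,y\rangle}-1-\frac{\mathrm{i}\langle\Theta,y\rangle}{1+\Vert y\Vert^{2}}\Big)\nu(\mathrm{d}y).
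\]
For $g\in\Gd$ the process $gX$ has triplet $(g\mathcal{A}g^{-1},\nu\circ g^{-1},g\Psi)$.

We call a random matrix $\xi\in\Hd$ \emph{full} if $\mathbb{P}(\langle\Theta,\xi\rangle=0)<1$ for every nonzero $\Theta\in\Hd$ with $\tr\Theta=0$. The process $X$ is full if $X_{1}$ is. This is the case if $X_{1}$ is absolutely continuous, if $\mathcal{A}$ is invertible, or if the support of $\nu$ spans $\Hd$.

We say that $X$ satisfies \emph{condition} $\mathbf{E}$ if at least one of the following holds.

\medskip
\noindent(E1) For every $c>0$,
\[
\int_{\{\Vert y\Vert>1,\ |\tr y|\leq c\}}\mathrm{e}^{c\Vert y\Vert}\,\nu(\mathrm{d}y)<\infty .
\]
(E2) $\E\,\mathrm{e}^{c\Vert X_{1}\Vert}<\infty$ for some $c>0$, and $\E X_{1}$ is a multiple of $\mathrm{I}$.
\medskip

By \cite[Thm. 25.3]{Sa}, (E1) holds when $X_{1}$ has all exponential moments. It also holds whenever each jump is positive or negative semidefinite, since then $\Vert y\Vert\leq|\tr y|$. In particular, it holds for every process with rank one jumps, with any Gaussian part, any drift and any tails.

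\subsection{What cannot be recovered}

The first example shows that fullness cannot be omitted.

\begin{example}
\label{exdeg}Let $d=3$, let $(x_{t},y_{t})$ be a planar Brownian motion, and put
\[
X_{t}=\begin{pmatrix}x_{t}&y_{t}&0\\ y_{t}&0&y_{t}\\ 0&y_{t}&-x_{t}\end{pmatrix},\qquad
Y_{t}=\begin{pmatrix}x_{t}&0&\sqrt{2}\,y_{t}\\ 0&0&0\\ \sqrt{2}\,y_{t}&0&-x_{t}\end{pmatrix}.
\]
Both matrices have characteristic polynomial $z(z^{2}-x_{t}^{2}-2y_{t}^{2})$. The kernel of $Y_{1}$ contains a nonrandom nonzero vector and that of $X_{1}$ does not. Hence $Y$ is not distributed as $gX$ for any $g\in\mathbb{G}_{3}$.
\end{example}

\begin{example}
\label{exfixed}Add to these processes an independent Hermitian Brownian motion $B$ with covariance the identity operator. Then $X+B$ and $Y+B$ are full and satisfy $\mathbf{E}$. Since $X_{t}$ and $Y_{t}$ are conjugate and the law of $B_{t}$ is invariant, $\lambda(X_{t}+B_{t})$ and $\lambda(Y_{t}+B_{t})$ have the same law for each fixed $t$. However, $Y+B$ is not distributed as $g(X+B)$, as one sees by dividing the characteristic functions by that of $B_{1}$.
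\end{example}

\begin{example}
\label{exthree}Let $X$ be a compound Poisson process whose possible jumps form a basis of $\Hd$ and have distinct rates. The only linear map preserving its law is the identity. For $d\geq2$ transposition is not a unitary conjugation, so $X^{\top}$ is not distributed as any $UXU^{\ast}$. For $d\geq3$, a dimension count gives a linear isometry $O\notin\Gd$ fixing $\mathrm{I}$. Then $X$ and $OX$ have the same processes $(p_{1},p_{2})$, but $OX$ is not distributed as any $gX$.
\end{example}

\subsection{Algebras of pairs}

Since two processes are to be compared, we work with pairs of functions $\mathbf{f}=(f,\wt f)$. All operations on pairs are performed componentwise. An \emph{algebra of pairs} is a real algebra of pairs of real functions that contains $(1,1)$. Two points $A$ and $\wt A$ are \emph{matched} by such an algebra if $f(A)=\wt f(\wt A)$ for each of its elements. For smooth functions on $\Hd$ we use the symmetric forms
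\[
\Gamma(f_{1},f_{2})=\langle\nabla f_{1},\nabla f_{2}\rangle,\qquad
\Gamma_{3}(f_{1},f_{2},f_{3})=\operatorname{Re}\tr(\nabla f_{1}\nabla f_{2}\nabla f_{3}).
\]
Analytic means real analytic. Recall that the zero set of a nonzero analytic function on a connected manifold is a closed null set.

\section{Rigidity of algebras of polynomials on Hermitian matrices}

Throughout this section $d\geq2$, and $\mathcal{P}$ is an algebra of pairs of polynomials on $\Hd$ which is stable under $\Gamma$ and contains $(p_{k},p_{k})$ for all $k\geq1$.

\subsection{From matrices to eigenvectors}

For $D=\operatorname{diag}(D_{1},\dots,D_{d})$ real and $U\in\Ud$, put $f_{D}(U)=f(UDU^{\ast})$. Let $\mathcal{B}$ be the algebra of pairs on $\Ud$ generated by all $\mathbf{f}_{D}$ with $\mathbf{f}\in\mathcal{P}$. Its elements are invariant under right multiplication by diagonal unitary matrices, and $\mathcal{B}$ is stable under right multiplication by permutation matrices.

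Let $\mathfrak{u}_{d}$ be the space of skew-Hermitian matrices. For $\Omega\in\mathfrak{u}_{d}$ put $\partial_{\Omega}h(U)=\frac{\mathrm{d}}{\mathrm{d}s}h(U\mathrm{e}^{s\Omega})|_{s=0}$, and extend this by complex linearity to all matrices $\Omega$. Then $[\partial_{\Omega},\partial_{\Omega'}]=\partial_{[\Omega,\Omega']}$. We write
\[
\partial_{jk}=\partial_{e_{jk}},\qquad h_{jk}=\partial_{jk}h,\qquad w(h)=(h_{jk})_{j,k}.
\]
If $h$ is a component of an element of $\mathcal{B}$, then $w(h)$ is skew-Hermitian with zero diagonal, and
\begin{equation}
h_{jk}(UT)=T_{j}\overline{T_{k}}\,h_{jk}(U)\qquad\text{for }T=\operatorname{diag}(T_{1},\dots,T_{d})\in\Ud .\label{gauge}
\end{equation}
Put $\Gamma_{jk}(h,l)=\operatorname{Re}(h_{jk}\overline{l_{jk}})$. If $G=U^{\ast}\nabla f(UDU^{\ast})U$, then $\partial f_{D}/\partial D_{j}=G_{jj}$ and $(f_{D})_{jk}=(D_{k}-D_{j})G_{kj}$. So, in the variables $(D,U)$ and when the $D_{j}$ are distinct,
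\begin{equation}
\Gamma(h,l)=\sum_{j}\frac{\partial h}{\partial D_{j}}\frac{\partial l}{\partial D_{j}}+2\sum_{j<k}\frac{\Gamma_{jk}(h,l)}{(D_{j}-D_{k})^{2}}.\label{polar}
\end{equation}

\begin{lemma}
\label{frames}(a) If $D$ has distinct entries and $UDU^{\ast}$, $\wt UD\wt U^{\ast}$ are matched by $\mathcal{P}$, then $U$, $\wt U$ are matched by $\mathcal{B}$.

(b) The algebra $\mathcal{B}$ is stable under each $\Gamma_{jk}$.
\end{lemma}

\begin{proof}
Let $\mathcal{K}$ be the ring of real polynomials in the $D_{j}$ and the $(D_{j}-D_{k})^{-1}$. Let $\mathcal{KP}$ and $\mathcal{KB}$ be the $\mathcal{K}$-spans of $\mathcal{P}$ and $\mathcal{B}$, viewed as pairs of functions of $(D,U)$. We have $\Gamma(p_{m},f)=m\sum_{j}D_{j}^{m-1}\partial f/\partial D_{j}$. Inverting a Vandermonde matrix, we see that $\mathcal{KP}$ is stable under the $\partial/\partial D_{j}$, and then also under the form (\ref{polar}).

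Since $f_{D}(U)$ is a polynomial in $D$, for each fixed $D'$ Taylor's formula gives
\[
f_{D'}(U)=\sum_{\alpha}\frac{(D'-D)^{\alpha}}{\alpha!}\,\frac{\partial^{\alpha}f_{D}}{\partial D^{\alpha}}(U).
\]
Hence $\mathcal{B}\subset\mathcal{KP}$, which proves (a). Polynomial interpolation in $D$ gives $\mathcal{P}\subset\mathcal{KB}$. So for $\mathbf{h},\mathbf{l}\in\mathcal{B}$ the pair $\sum_{j<k}\Gamma_{jk}(\mathbf{h},\mathbf{l})(D_{j}-D_{k})^{-2}$ belongs to $\mathcal{KB}$, and therefore to $\mathcal{B}$ for each fixed $D$. The functions $(D_{j}-D_{k})^{-2}$, $j<k$, are linearly independent, and (b) follows.
\end{proof}

Let $\mathcal{S}$ be the algebra of real polynomials $q$ on $\mathfrak{u}_{d}$ such that $q(w(\mathbf{h}))\in\mathcal{B}$ for all $\mathbf{h}\in\mathcal{B}$. By Lemma \ref{frames} it contains the $|w_{jk}|^{2}$. For distinct $j,k,m$ put
\[
w^{[jk]}=w_{jk}e_{jk}+w_{kj}e_{kj},\qquad\tau_{jkm}(w)=w_{jk}w_{km}w_{mj},
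\]
and let $L_{jk}q(w)$ be the derivative of $q$ at $w$ in the direction $[w^{[jk]},w]$.

\begin{lemma}
\label{bracket}The algebra $\mathcal{S}$ is stable under each $L_{jk}$, and it contains each $\operatorname{Re}\tau_{jkm}$.
\end{lemma}

\begin{proof}
For $q\in\mathcal{S}$ define $\Omega_{q}=\Omega_{q}(w)\in\mathfrak{u}_{d}$ by $\mathrm{d}q(w)v=\tr(\Omega_{q}^{\top}v)$, $v\in\mathfrak{u}_{d}$. Below it is evaluated at $w=w(h)$. For $\mathbf{h},\mathbf{l}\in\mathcal{B}$ the pair $\partial_{\Omega_{q}}\mathbf{l}$ is the coefficient of $s$ in the polynomial $q(w(\mathbf{h}+s\mathbf{l}))$, so it is in $\mathcal{B}$.

Let $r=|w_{jk}|^{2}$, for which $\Omega_{r}^{\top}=-w^{[jk]}$. By the chain rule, $\partial_{\Omega_{q}}\big(r(w(h))\big)=\partial_{\Omega_{q}}\partial_{\Omega_{r}}h$, where on the right the two matrices are held constant during the differentiation. Exchanging $q$ and $r$ and subtracting, we find that $\mathcal{B}$ contains the pair with components
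\[
\partial_{[\Omega_{q},\Omega_{r}]}h=\tr\big([\Omega_{q},\Omega_{r}]^{\top}w\big)=\tr\big(\Omega_{q}^{\top}[w,\Omega_{r}^{\top}]\big)=L_{jk}q(w).
\]
Finally, $L_{jk}|w_{jm}|^{2}=-2\operatorname{Re}\tau_{jkm}$.
\end{proof}

The next lemma is the source of the transposition in our results. A similar alternative occurs in Loewy's theorem on principal minors \cite{Lo}.

\begin{lemma}
\label{triangles}Let $d\geq3$ and let $w,\wt w\in\mathfrak{u}_{d}$ have zero diagonal. Assume that $w_{jk}\neq0$ for all $j\neq k$ and that $q(w)=q(\wt w)$ for all $q\in\mathcal{S}$. Then either $\tau_{jkm}(\wt w)=\tau_{jkm}(w)$ for all triples, or $\tau_{jkm}(\wt w)=\overline{\tau_{jkm}(w)}$ for all triples.
\end{lemma}

\begin{proof}
On matrices with zero diagonal, conjugation by $\exp(sw^{[jk]})$ changes neither the diagonal nor $w^{[jk]}$. Hence the flow of $L_{jk}$ on these matrices is
\[
\varphi_{jk}^{s}(w)=\exp(sw^{[jk]})\,w\,\exp(-sw^{[jk]}).
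\]
By Lemma \ref{bracket} and analyticity in $s$, all $q\in\mathcal{S}$ also agree at $\varphi_{jk}^{s}(w)$ and $\varphi_{jk}^{s}(\wt w)$. When $s|w_{jk}|=\pi/2$, the matrix $\exp(sw^{[jk]})$ is the product of a diagonal unitary matrix and the matrix of the transposition $(j\,k)$. The same is true for $\wt w$ with the same $s$, since $|\wt w_{jk}|=|w_{jk}|$.

Choose a finite sequence of $n$ transpositions such that every permutation is the product of a subsequence. For $s\in\mathbb{R}^{n}$ let $\varphi^{s}$ be the composition of the corresponding flows, and put $z(s)=\tau_{123}(\varphi^{s}w)$ and $\wt z(s)=\tau_{123}(\varphi^{s}\wt w)$. These numbers have the same modulus and the same real part, so $(\wt z-z)(\wt z-\overline{z})=0$ on $\mathbb{R}^{n}$. By analyticity one of the factors vanishes identically. For any given triple we can choose $s$ so that $z(s)=\tau_{jkm}(w)$ and $\wt z(s)=\tau_{jkm}(\wt w)$.
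\end{proof}

\subsection{Functions with parallel gradients}

We now show that for $d\geq3$ the gradients of the functions in $\mathcal{B}$ cannot all be parallel, unless they vanish. We start with an elementary fact on the sphere $S^{2}$.

\begin{lemma}
\label{zonal}Let $h$ be a nonconstant real polynomial on $S^{2}$ with $\mathrm{d}h\wedge\mathrm{d}|\nabla h|^{2}=0$. Then $h$ is invariant under the rotations about a unique axis.
\end{lemma}

\begin{proof}
Near a point where $\nabla h\neq0$, the length $|\nabla h|$ is a function of $h$. So the gradient lines are arcs of great circles. Let $\gamma_{s}(t)$ be these circles, with unit speed, where $s\mapsto\gamma_{s}(0)$ is an analytic parametrization of a level arc of $h$. There is a nonconstant trigonometric polynomial $H$ such that
\[
h(\gamma_{s}(t))=H(t),\qquad\nabla h(\gamma_{s}(t))=H'(t)\,\dot{\gamma}_{s}(t)
\]
for small $t$, and hence for all $t$.

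For small $s\neq0$ the circles $\gamma_{s}$ and $\gamma_{0}$ are different, so they cross transversally at a point $\gamma_{s}(t_{1})=\gamma_{0}(t_{0})$. The gradient vanishes there, whence $H'(t_{0})=H'(t_{1})=0$. This leaves finitely many choices of $(t_{0},t_{1})$ modulo $2\pi$. One of them occurs along a sequence $s\rightarrow0$, and so for all $s$ by analyticity. Thus all the $\gamma_{s}$ are meridians through one point. The derivative of $h$ along the rotations about that point vanishes on an open set, and therefore everywhere. The axis is unique because the rotations about two different axes generate $SO(3)$.
\end{proof}

\begin{proposition}
\label{indep}Let $d\geq3$. If the first components of the elements of $\mathcal{B}$ are not all constant, then two of them, $h$ and $l$, satisfy $h_{12}l_{13}-h_{13}l_{12}\not\equiv0$.
\end{proposition}

\begin{proof}
Only first components are considered in this proof. Since $\mathcal{B}$ is stable under permutations, for $U$ in a dense open set all the real-linear forms $h\mapsto h_{jk}(U)$, $j\neq k$, are nonzero. Suppose that the conclusion fails. Using permutations and $h_{kj}=-\overline{h_{jk}}$, we see that two of these forms are proportional over $\mathbb{C}$ whenever they lie in the same row or the same column. As $d\geq3$, all of them are then proportional. In particular $\overline{h_{12}}$ is proportional to $h_{12}$, so the range of this form is a real line. Consequently $\mathrm{d}h\wedge\mathrm{d}l=0$ on $\Ud$ for all $h$ and $l$.

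Choose $h$ such that $l=|h_{12}|^{2}$ is not identically zero. The image of $(h,l)$ is a semialgebraic subset of $\mathbb{R}^{2}$, and it is null by Sard's theorem. Hence $P(h,l)=0$ for some nonzero polynomial $P$. Dividing by a power of the second variable, we may assume that $P(\cdot,0)\neq0$.

Fix the columns $3,\dots,d$ of $U$. Up to phases, the first two columns are then specified by a complex line in the plane $E$ orthogonal to the fixed columns. These lines form a sphere $S^{2}$. On it $h$ is a polynomial and $l$ is a constant multiple of $|\nabla h|^{2}$. The maximum and the minimum of $h$ on the sphere are therefore roots of $P(\cdot,0)$. They depend continuously on $U$, so they are constant, and they differ because $l\not\equiv0$. Thus $h$ is nonconstant on every such sphere. By Lemma \ref{zonal} it determines an axis, that is, a splitting of $E$ into two orthogonal lines. By uniqueness and compactness, the splitting depends continuously on the sphere.

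Now let the columns $4,\dots,d$ be the standard basis vectors, and let $E$ range over the planes of $\mathbb{C}^{3}$. These planes form the simply connected space $\mathbb{CP}^{2}$, so the two lines can be labeled continuously. We obtain line bundles $E_{1}$, $E_{2}$ on $\mathbb{CP}^{2}$ such that $E_{1}\oplus E_{2}\oplus E^{\perp}$ is trivial. The first Chern class $x$ of $E^{\perp}$ generates the cohomology ring $\mathbb{Z}[x]/(x^{3})$. The Whitney formula gives $(1+ax)(1+bx)(1+x)=1$ with integers $a$, $b$. This means $a+b=-1$ and $ab=1$, which is impossible.
\end{proof}

\subsection{The rigidity theorem}

\begin{theorem}
\label{rigid}Let $d\geq3$, and let $\mathcal{P}$ be a $\Gamma$-stable algebra of pairs of polynomials on $\Hd$ containing all $(p_{k},p_{k})$. There is a Lebesgue null set $\mathcal{N}\subset\Hd$ with the following property. If $A,\wt A\notin\mathcal{N}$ are matched by $\mathcal{P}$, then there is $g\in\Gd$ such that $gA=\wt A$ and $\wt f\circ g=f$ for every $(f,\wt f)\in\mathcal{P}$.
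\end{theorem}

\begin{proof}
The space $\mathcal{B}$ has countable dimension, so it is spanned by a countable $\mathbb{Q}$-vector space $\mathcal{B}_{0}$. Consider the countably many pairs
\begin{equation}
\mathbf{h}_{jk},\qquad\operatorname{Im}(\mathbf{h}_{jk}\mathbf{l}_{kj}),\qquad\operatorname{Im}\tau_{jkm}(w(\mathbf{h})),\qquad\mathbf{h}_{jk}\mathbf{l}_{jm}-\mathbf{h}_{jm}\mathbf{l}_{jk},\label{list}
\end{equation}
where $\mathbf{h},\mathbf{l}\in\mathcal{B}_{0}$ and $j,k,m$ are distinct. Call a unitary matrix generic if every component of these pairs which vanishes at it vanishes identically. Generic matrices have full Haar measure, and by (\ref{gauge}) the phases of the columns play no role. Let $\mathcal{N}$ be the complement of the set of all $UDU^{\ast}$ with $U$ generic and $D_{1}>\dots>D_{d}$. It is null by the Weyl integration formula.

Matched points have the same spectrum. So $A=UDU^{\ast}$ and $\wt A=\wt UD\wt U^{\ast}$ with $U$, $\wt U$ generic, and $U$, $\wt U$ are matched by $\mathcal{B}$ by Lemma \ref{frames}. We allow ourselves two changes. We may multiply $\wt U$ on the right by a diagonal unitary matrix. We may also replace every $\wt f$ by $B\mapsto\wt f(B^{\top})$, $\wt A$ by $\wt A^{\top}$, and $\wt U$ by its complex conjugate. The second change replaces $w(\wt h)(\wt U)$ by its complex conjugate. Both preserve the hypotheses and the genericity of $\wt U$ for the second components, which is all that we use about $\wt U$. It is enough to show that after such changes
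\begin{equation}
h(UV)=\wt h(\wt UV)\qquad\text{for all }\mathbf{h}\in\mathcal{B},\ V\in\Ud ,\label{goal}
\end{equation}
since then conjugation by $\wt UU^{\ast}$ has the required properties.

If all first components are constant, then $|\wt h_{jk}(\wt U)|=|h_{jk}(U)|=0$. By genericity the second components are constant too, and (\ref{goal}) holds. Otherwise Proposition \ref{indep}, permutations and genericity give the following property.

\medskip
\noindent(I) \emph{Two forms $h\mapsto h_{jk}(U)$ in different off-diagonal positions of the same row, or of the same column, are linearly independent over $\mathbb{C}$.}
\medskip

\emph{Step 1: first derivatives.} Let $N$ be the finite-dimensional real vector space of all
\[
(w,\wt w)=\big(w(h)(U),\,w(\wt h)(\wt U)\big),\qquad\mathbf{h}\in\mathcal{B}.
\]
Lemma \ref{triangles} applies on a dense subset of $N$. Its two alternatives are systems of polynomial equations, so one of them holds on all of $N$. Making the second change if necessary, we have the identities
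\[
\wt w_{jk}\wt w_{kj}=w_{jk}w_{kj},\qquad\wt w_{jk}\wt w_{km}\wt w_{mj}=w_{jk}w_{km}w_{mj}
\]
between complex polynomials on $N$. By unique factorization, $\wt w_{jk}$ is proportional to one of $w_{jk}$, $w_{kj}$, and also to one of $w_{jk}$, $w_{km}$, $w_{mj}$. By (I), $w_{kj}$ is proportional neither to $w_{km}$ nor to $w_{mj}$. Hence $\wt w_{jk}=c_{jk}w_{jk}$, where $|c_{jk}|=1$, $c_{kj}=\overline{c_{jk}}$ and $c_{jk}c_{km}c_{mj}=1$. Thus $c_{jk}=\overline{T_{j}}T_{k}$ with $T_{1}=1$ and $T_{k}=c_{1k}$. Replacing $\wt U$ by $\wt UT$ and using (\ref{gauge}), we get
\begin{equation}
h(U)=\wt h(\wt U),\qquad h_{jk}(U)=\wt h_{jk}(\wt U)\qquad\text{for all }\mathbf{h}\in\mathcal{B}.\label{jet}
\end{equation}

\emph{Step 2: higher derivatives.} We follow the idea of Cartan's method of equivalence, and express second derivatives in terms of first ones. By (\ref{jet}), any complex polynomial in the pairs $\mathbf{h}$ and $\mathbf{h}_{jk}$, $\mathbf{h}\in\mathcal{B}$, has a first component at $U$ equal to its second component at $\wt U$. Call this number its value. Let $\mathcal{C}$ be the algebra of quotients of such polynomials whose denominators have nonzero value, regarded as pairs of germs at $U$ and $\wt U$. For pairs of germs write $\mathbf{x}\sim\mathbf{y}$ if $\mathbf{x}-\mathbf{y}\in\mathcal{C}$. This relation is preserved under multiplication by elements of $\mathcal{C}$. We claim that $\partial_{ab}\mathbf{h}_{jk}\sim0$ for all indices and all $\mathbf{h}\in\mathcal{B}_{0}$.

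The commutation relations give
\begin{equation}
\partial_{ab}\mathbf{h}_{jk}\sim\partial_{jk}\mathbf{h}_{ab}.\label{comm}
\end{equation}
Since $\mathbf{h}_{aa}=0$, only the case $a\neq b$, $j\neq k$ remains.

By (I) there is $\mathbf{v}\in\mathcal{B}_{0}$ such that all $\mathbf{v}_{jk}$, $j\neq k$, have nonzero value. Let $\mathbf{z}$ be either $\mathbf{h}_{jk}\mathbf{v}_{kj}$ or $\tau_{jkm}(w(\mathbf{v}))$. By Lemmas \ref{frames} and \ref{bracket}, $\operatorname{Re}\mathbf{z}$ and $|\mathbf{z}|^{2}$ belong to $\mathcal{B}$. So $\mathbf{y}=\operatorname{Im}\mathbf{z}\in\mathcal{C}$ satisfies $\mathbf{y}^{2}\in\mathcal{B}$. If the value of $\mathbf{y}$ is nonzero, then $\partial_{ab}\mathbf{y}=\partial_{ab}(\mathbf{y}^{2})/(2\mathbf{y})\in\mathcal{C}$. If it is zero, both components of $\mathbf{y}$ vanish identically, because $\mathbf{y}$ is listed in (\ref{list}). In either case $\partial_{ab}\mathbf{z}\sim0$. With $\theta_{jk}^{ab}=(\partial_{ab}\mathbf{v}_{jk})/\mathbf{v}_{jk}$, the Leibniz rule turns this into
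\begin{equation}
\theta_{jk}^{ab}+\theta_{kj}^{ab}\sim0,\qquad\theta_{jk}^{ab}+\theta_{km}^{ab}+\theta_{mj}^{ab}\sim0,\qquad\partial_{ab}\mathbf{h}_{jk}\sim\theta_{jk}^{ab}\,\mathbf{h}_{jk}.\label{cocycle}
\end{equation}
By (\ref{comm}), $\theta_{jk}^{ab}\mathbf{h}_{jk}\sim\theta_{ab}^{jk}\mathbf{h}_{ab}$ for every $\mathbf{h}\in\mathcal{B}_{0}$. Suppose that $(j,k)$ and $(a,b)$ are different positions in the same row or column. By (I) there are $\mathbf{h},\mathbf{l}\in\mathcal{B}_{0}$ such that $\mathbf{h}_{jk}\mathbf{l}_{ab}-\mathbf{h}_{ab}\mathbf{l}_{jk}$ is invertible in $\mathcal{C}$, and Cramer's rule gives $\theta_{jk}^{ab}\sim0$. Thus $\theta_{am}^{ab}\sim0$ and $\theta_{mb}^{ab}\sim0$ for every $m\neq a,b$. The first two relations in (\ref{cocycle}) now give $\theta_{ab}^{ab}\sim0$, and then $\theta_{jk}^{ab}\sim0$ for all $j\neq k$. The third one proves the claim.

It follows that $\mathcal{C}$ is stable under all $\partial_{ab}$. Hence all derivatives of $h$ at $U$ agree with those of $\wt h$ at $\wt U$, and (\ref{goal}) follows by analyticity.
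\end{proof}

\begin{remark}
Theorem \ref{rigid} is false for $d=2$. If $x_{1},x_{2},x_{3}$ are orthonormal coordinates on the traceless matrices, the pairs $(p_{k},p_{k})$ and $(x_{3}^{2},\,x_{1}^{2}+x_{2}^{2})$ generate a $\Gamma$-stable algebra for which no $g$ exists. For this reason $d=2$ needs an additional argument below.
\end{remark}

\section{The recovery of a Hermitian L\'{e}vy process}

Let $\xi$ and $\wt\xi$ be random matrices in $\Hd$, and let $S_{n}$ and $\wt S_{n}$ be the random walks started at $0$ with these step distributions. Put $M(\Theta)=\E\,\mathrm{e}^{\langle\Theta,\xi\rangle}$ and $\wt M(\Theta)=\E\,\mathrm{e}^{\langle\Theta,\wt\xi\rangle}$.

\subsection{The algebra generated by the Laplace transforms}

In this subsection we assume the following.

\medskip
\noindent(H1) The matrix $\xi$ is not concentrated on a proper linear subspace of $\Hd$.

\noindent(H2) Either (a) $\E\,\mathrm{e}^{c\Vert\xi\Vert}<\infty$ for all $c>0$, or (b) this holds for some $c>0$ and $\E\xi=0$.

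\noindent(H3) The variables $p_{k}(\wt S_{n})$, $k=2,3$, $n\geq1$, have the same mixed moments as the variables $p_{k}(S_{n})$.
\medskip

By (H3), $\E\cosh(c\Vert\wt\xi\Vert)=\E\cosh(c\Vert\xi\Vert)$ for all $c$. So $M$ and $\wt M$ are finite and analytic on a domain $\mathcal{D}$, which we take to be $\Hd$ in case (a) and an open ball about $0$ in case (b). Both functions are convex, and $M$ is strictly convex by (H1). Let $\mathcal{F}_{0}$ be the smallest algebra of pairs on $\mathcal{D}$ that contains $(M,\wt M)$ and is stable under $\Gamma$ and $\Gamma_{3}$.

\begin{lemma}
\label{coupling}For each closed ball about $0$ contained in $\mathcal{D}$ there are random matrices $\Xi$ and $\wt\Xi$, each uniformly distributed on the ball, which are almost surely matched by $\mathcal{F}_{0}$.
\end{lemma}

\begin{proof}
For a polynomial $q$, let $q(\partial)$ be the differential operator with constant coefficients such that $q(\partial)\mathrm{e}^{\langle\cdot,A\rangle}=q(A)\mathrm{e}^{\langle\cdot,A\rangle}$. In particular $p_{2}(\partial)$ is the Laplacian $\Delta$. Regarding $M$ as a multiplication operator, we get by induction
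\begin{equation}
\E\big[q_{1}(S_{1})\cdots q_{n}(S_{n})\,\mathrm{e}^{\langle\Theta,S_{n}\rangle}\big]=\big(q_{n}(\partial)M\cdots q_{1}(\partial)M\,1\big)(\Theta).\label{word}
\end{equation}
Let $\mathcal{W}$ be the unital algebra of pairs of operators generated by $(M,\wt M)$ and $(p_{k}(\partial),p_{k}(\partial))$, $k=2,3$. By (\ref{word}) and (H3), $(W1)(0)=(\wt W1)(0)$ for every $(W,\wt W)\in\mathcal{W}$. The commutator identities
\[
[[p_{2}(\partial),f_{1}],f_{2}]=2\Gamma(f_{1},f_{2}),\qquad[[[p_{3}(\partial),f_{1}],f_{2}],f_{3}]=6\Gamma_{3}(f_{1},f_{2},f_{3})
\]
show that $\mathcal{W}$ contains the multiplication by every $\mathbf{f}\in\mathcal{F}_{0}$. Hence
\begin{equation}
\Delta^{n}f(0)=\Delta^{n}\wt f(0)\qquad\text{for all }\mathbf{f}\in\mathcal{F}_{0},\ n\geq0.\label{lap}
\end{equation}
The mean of $f$ over the ball of radius $r$ is analytic in $r$. By Pizzetti's formula its Taylor series is $\sum_{n}c_{n}r^{2n}\Delta^{n}f(0)$, with $c_{n}$ depending only on $n$ and $d$. So $f$ and $\wt f$ have the same mean on each ball.

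The algebra $\mathcal{F}_{0}$ is spanned by a sequence $(\mathbf{f}_{i})$. Under the uniform law on the ball, the sequences of bounded variables $(f_{i})$ and $(\wt f_{i})$ have the same mixed moments, and hence the same law. Take $\Xi$ and $\wt\Xi$ conditionally independent given a common value of these sequences.
\end{proof}

We next enlarge $\mathcal{F}_{0}$ so that limits can be taken. Let $\mathcal{O}$ be the set of $A\in\mathcal{D}$ at which the space $\{\nabla f(A):\mathbf{f}\in\mathcal{F}_{0}\}$ has maximal dimension, and define $\wt{\mathcal{O}}$ in the same way with the second components. These sets are open and have full measure in $\mathcal{D}$. Put
\[
\mathcal{R}=\{(A,\wt A)\in\mathcal{O}\times\wt{\mathcal{O}}:A,\wt A\text{ are matched by }\mathcal{F}_{0}\}.
\]
In Lemma \ref{coupling}, $(\Xi,\wt\Xi)\in\mathcal{R}$ almost surely. Let $\mathcal{F}\supset\mathcal{F}_{0}$ be the algebra of all pairs of analytic functions on $\mathcal{D}$ such that $f(A)=\wt f(\wt A)$ for all $(A,\wt A)\in\mathcal{R}$. An analytic pair which is a pointwise limit of elements of $\mathcal{F}$ belongs to $\mathcal{F}$.

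\begin{lemma}
\label{saturation}The algebra $\mathcal{F}$ is stable under $\Gamma$ and $\Gamma_{3}$.
\end{lemma}

\begin{proof}
Fix $(A,\wt A)\in\mathcal{R}$. The vectors $\nabla f(A)$ and $\nabla\wt f(\wt A)$, $\mathbf{f}\in\mathcal{F}_{0}$, have the same Gram matrices. So there are $\mathbf{f}_{1},\dots,\mathbf{f}_{n}\in\mathcal{F}_{0}$ whose gradients form a basis of the gradient space on each side. The maps $\phi=(f_{1},\dots,f_{n})$ and $\wt\phi=(\wt f_{1},\dots,\wt f_{n})$ are submersions with connected fibers from suitable neighborhoods of $A$ and $\wt A$ onto the same ball in $\mathbb{R}^{n}$.

By maximality of $n$, each $\mathbf{f}\in\mathcal{F}_{0}$ has the form $(G\circ\phi,\wt G\circ\wt\phi)$ on these neighborhoods, with $G$ and $\wt G$ analytic. We have
\[
\Gamma(f,f_{i})=\sum_{j}(\partial_{j}G\circ\phi)\,\Gamma(f_{j},f_{i}).
\]
Solving this system and iterating, we express every derivative of $G$ as an element of $\mathcal{F}_{0}$ divided by a power of $\det(\Gamma(f_{i},f_{j}))$. The same expression gives the corresponding derivative of $\wt G$. Hence $G$ and $\wt G$ have the same Taylor series at $\phi(A)$, and $G=\wt G$.

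Therefore, near $(A,\wt A)$, the set $\mathcal{R}$ is given by the equation $\phi(B)=\wt\phi(\wt B)$. It follows that each element of $\mathcal{F}$ is locally of the form $(G\circ\phi,G\circ\wt\phi)$. Its two gradients at $A$ and $\wt A$ are those of one linear combination of $\mathbf{f}_{1},\dots,\mathbf{f}_{n}$. The result now follows from the stability of $\mathcal{F}_{0}$.
\end{proof}

To apply Section 3 we need a common center for the functions in $\mathcal{F}$. The transform $\exp(\langle\Psi,\Theta\rangle+\Vert\Theta\Vert^{2}/2)$, which is radial about $-\Psi$, shows that it need not be the origin. The next result is analogous to the existence of an affine leaf in an equidistant foliation, see Boltner \cite{Bo}. We prove it by means of the proximal maps of Moreau \cite{Mo}.

\begin{proposition}
\label{center}There are $C,\wt C\in\mathcal{D}$ such that $(\Vert\cdot-C\Vert^{2},\Vert\cdot-\wt C\Vert^{2})\in\mathcal{F}$. In case (b), $C=\wt C=0$.
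\end{proposition}

\begin{proof}
In case (b) put $\mathbf{F}=(M,\wt M)$, with values in $(0,\infty]$ outside $\mathcal{D}$. Both functions have their minimum at $0$, since $\Vert\nabla\wt M(0)\Vert=\Vert\nabla M(0)\Vert=0$ by (\ref{lap}). In case (a) let $L\subset\Hd$ be the space of the gradients $\nabla\ell$, where $(\ell,\wt\ell)$ ranges over the pairs of affine functions in $\mathcal{F}$. Choose such pairs so that the $\nabla\ell_{i}$ form a basis of $L$, and put
\[
F=M+\sum_{i}\ell_{i}^{2},\qquad\wt F=\wt M+\sum_{i}\wt\ell_{i}^{\,2}.
\]
In both cases $\mathbf{F}\in\mathcal{F}$, its components are convex and lower semicontinuous, and $F$ is strictly convex on $\mathcal{D}$.

For $t>0$ let
\[
F_{t}(\Theta)=\min_{Z}\Big\{F(Z)+\frac{\Vert\Theta-Z\Vert^{2}}{2t}\Big\},
\]
and let $Z_{t}\Theta$ be the minimizer. Put $F_{0}=F$, and define $\wt F_{t}$, $\wt Z_{t}$ likewise. By \cite{Mo}, the maps $Z_{t}$ and $\mathrm{Id}-Z_{t}$ are $1$-Lipschitz and $\nabla F_{t}=(\mathrm{Id}-Z_{t})/t$. In case (b) the maps $Z_{t}$ and $\wt Z_{t}$ fix $0$, so they preserve $\mathcal{D}$. Thus in both cases, for $\Theta\in\mathcal{D}$, the point $Z_{t}\Theta$ is the unique solution in $\mathcal{D}$ of
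\begin{equation}
Z+t\nabla F(Z)=\Theta.\label{resolvent}
\end{equation}
By the implicit function theorem, $F_{t}(\Theta)=F(Z_{t}\Theta)+\frac{t}{2}\Vert\nabla F(Z_{t}\Theta)\Vert^{2}$ is analytic in $(t,\Theta)$ up to and including $t=0$. It satisfies
\[
\frac{\partial F_{t}}{\partial t}=-\frac{1}{2}\Gamma(F_{t},F_{t}).
\]
By Lemma \ref{saturation}, all $t$-derivatives of $(F_{t},\wt F_{t})$ at $t=0$ belong to $\mathcal{F}$. Analytic continuation in $t$, at each point of $\mathcal{R}$, gives $(F_{t},\wt F_{t})\in\mathcal{F}$ for all $t\geq0$. Applying $\Gamma$, we get
\begin{equation}
\big(\Vert\mathrm{Id}-Z_{t}\Vert^{2},\,\Vert\mathrm{Id}-\wt Z_{t}\Vert^{2}\big)\in\mathcal{F},\label{dist}
\end{equation}
where the norms are taken pointwise.

We claim that $F$ attains its minimum. Only case (a) needs proof. Suppose that it does not, and fix $(A,\wt A)\in\mathcal{R}$. Then
\[
\rho_{t}:=\Vert A-Z_{t}A\Vert=\Vert\wt A-\wt Z_{t}\wt A\Vert\longrightarrow\infty\qquad\text{as }t\rightarrow\infty,
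\]
because by (\ref{resolvent}) a finite limit point of $Z_{t}A$ would be a critical point of $F$. Along a sequence, $(A-Z_{t}A)/\rho_{t}$ and $(\wt A-\wt Z_{t}\wt A)/\rho_{t}$ converge to unit vectors $a$ and $\wt a$. The gradient of $t(F_{t}-F_{t}(A))/\rho_{t}$ has Lipschitz constant at most $1/\rho_{t}$, and the same holds for $\wt F_{t}$. Since $F_{t}(A)=\wt F_{t}(\wt A)$, passing to the limit gives
\[
\big(\langle a,\cdot-A\rangle,\,\langle\wt a,\cdot-\wt A\rangle\big)\in\mathcal{F},
\]
so $a\in L$. On the other hand, $F(Z_{t}A)\leq F(A)$ and $M>0$, so each $\ell_{i}(Z_{t}A)$ is bounded. Hence $a\perp L$, a contradiction.

Let $C$ be the minimizer of $F$. It is unique, so the sublevel sets of $F$ are bounded. By Lemma \ref{coupling}, the sets $\{F\leq c\}$ and $\{\wt F\leq c\}$ have the same volume within each closed ball about $0$ in $\mathcal{D}$. We deduce that $\wt F$ has a unique minimizer $\wt C$ in $\mathcal{D}$.

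In case (a), the convex sets $\{\wt F\leq c\}$ have finite volume, and they have nonempty interior for large $c$. So they are bounded and a minimizer exists. It is unique, since an analytic function which is constant on a segment is constant on the line through it.

In case (b), $\wt C=0$ is a minimizer. If there were another one, $\wt M$ would be constant on a segment from $0$, and $\langle\Theta,\wt\xi\rangle=0$ almost surely for some $\Theta\neq0$. Then $\wt M$ would be constant along $\Theta$. Within a fixed small ball, the set $\{\wt M\leq1+\delta^{2}\}$ would have volume at least a constant times $\delta^{d^{2}-1}$ as $\delta\rightarrow0$. But the volume of $\{M\leq1+\delta^{2}\}$ is $O(\delta^{d^{2}})$, since the Hessian of $M$ at $0$ is positive definite.

Finally, $Z_{t}$ fixes $C$, so $Z_{t}\Theta$ stays in a compact subset of $\mathcal{D}$ for each $\Theta\in\mathcal{D}$. By (\ref{resolvent}) its limit points are critical points of $F$. Thus $Z_{t}\Theta\rightarrow C$, and in the same way $\wt Z_{t}\Theta\rightarrow\wt C$. Let $t\rightarrow\infty$ in (\ref{dist}).
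\end{proof}

\subsection{Hermitian random walks}

\begin{theorem}
\label{walk}Let $\xi$ be a full random matrix in $\Hd$. Assume that $\E\,\mathrm{e}^{c\Vert\xi\Vert}<\infty$ for all $c>0$, or that this holds for some $c>0$ and $\E\xi$ is a multiple of $\mathrm{I}$. If the variables $\tr\wt S_{n}^{k}$, $k=1,2,3$, $n\geq1$, have the same mixed moments as the variables $\tr S_{n}^{k}$, then $\wt\xi$ has the law of $g\xi$ for some $g\in\Gd$.
\end{theorem}

\begin{proof}
For $d=1$ the moments of $\xi$ determine its law, so let $d\geq2$. Add $\zeta\mathrm{I}$ to $\xi$ and to $\wt\xi$, where $\zeta$ is an independent real Gaussian variable of variance one. If $\E\xi$ is a multiple of $\mathrm{I}$, choose $\E\zeta$ so that $\xi+\zeta\mathrm{I}$ is centered. The equality of moments is preserved, because $p_{k}(A+z\mathrm{I})$ is a polynomial in $z,p_{1}(A),\dots,p_{k}(A)$. The Laplace transforms are multiplied by the same positive $\Gd$-invariant function, so the conclusion is unaffected. As $\xi$ is full, we may thus assume (H1)--(H3).

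Take $C$, $\wt C$ from Proposition \ref{center}. Let $\mathcal{P}$ be the algebra of pairs of polynomials $(f,\wt f)$ such that $(f(\cdot-C),\wt f(\cdot-\wt C))\in\mathcal{F}$. It is stable under $\Gamma$ and $\Gamma_{3}$, and it contains $(p_{2},p_{2})$. Since
\[
\Gamma_{3}(p_{2},p_{2},p_{2})=8p_{3},\qquad\Gamma(p_{3},p_{k})=3k\,p_{k+1},
\]
it contains $(p_{k},p_{k})$ for all $k\geq2$. These traces determine the spectrum. So $A-C$ and $\wt A-\wt C$ have the same spectrum for $(A,\wt A)\in\mathcal{R}$, and $(p_{1},p_{1})\in\mathcal{P}$ as well.

The algebra $\mathcal{F}$ is stable under the Euler operator $\frac{1}{2}\Gamma(\Vert\cdot-C\Vert^{2},\cdot)$, taken about $\wt C$ in the second component. Hence, for $(A,\wt A)\in\mathcal{R}$, the analytic functions
\[
s\mapsto M\big(C+s(A-C)\big),\qquad s\mapsto\wt M\big(\wt C+s(\wt A-\wt C)\big)
\]
have the same derivatives at $s=1$, and therefore at $s=0$. This means that, for each $n$, the terms of degree $n$ in the Taylor series of $M$ at $C$ and of $\wt M$ at $\wt C$ form a pair in $\mathcal{P}$. It is now enough to find $g\in\Gd$ such that
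\begin{equation}
gC=\wt C,\qquad\wt f\circ g=f\quad\text{for all }(f,\wt f)\in\mathcal{P}.\label{final}
\end{equation}
Indeed, $\wt M\circ g$ and $M$ then have the same Taylor series at $C$, and so they coincide on $\mathcal{D}$.

\emph{The case $d\geq3$.} Apply Lemma \ref{coupling} to the ball of radius $r$. Almost surely $\Xi-C$ and $\wt\Xi-\wt C$ are matched by $\mathcal{P}$ and lie outside the null set of Theorem \ref{rigid}. That theorem gives $g_{r}\in\Gd$ satisfying the second condition in (\ref{final}) and $\Vert g_{r}C-\wt C\Vert\leq2r$. Any limit point of $g_{r}$ as $r\rightarrow0$ satisfies (\ref{final}).

\emph{The case $d=2$.} Here $\mathbb{G}_{2}$ is the group $O(3)$ acting on the traceless matrices. The algebra $\mathcal{B}$ of Section 3 consists of pairs of polynomials on their unit sphere $S^{2}$, and $\Gamma_{12}$ is a constant multiple of the scalar product of spherical gradients. By Lemma \ref{frames}, the directions $e,\wt e\in S^{2}$ of the traceless parts of $\Xi-C$ and $\wt\Xi-\wt C$ are almost surely matched by $\mathcal{B}$. Almost surely the gradient spaces of $\mathcal{B}$ at $e$ and $\wt e$ have their maximal dimensions. These dimensions have a common value $n$, by the equality of Gram matrices.

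If $n=0$, any $g$ with $ge=\wt e$ satisfies $\wt h\circ g=h$ for all $\mathbf{h}\in\mathcal{B}$. If $n=2$, the argument of Lemma \ref{saturation} gives local coordinates at $e$ and $\wt e$, taken from $\mathcal{B}$, in which the two components of every element of $\mathcal{B}$ have the same expression. This applies in particular to the coefficients of the inverse metric. So the two charts differ by a local isometry of $S^{2}$, which is the restriction of some $g\in O(3)$. Then $ge=\wt e$ and, by analyticity, $\wt h\circ g=h$. In both cases we finish as for $d\geq3$.

Let $n=1$. By Lemma \ref{zonal}, all first components are invariant under the rotations about a unit vector $\omega$, and all second components under those about a unit vector $\wt\omega$. Write them as even $2\pi$-periodic functions of the signed colatitude $\vartheta$. Let $H(\vartheta)$ and $\wt H(\vartheta)$ be the lists of first and second components of a sequence spanning $\mathcal{B}$. Where $h'\neq0$, the operator $\mathrm{d}/\mathrm{d}\vartheta$ is, up to sign, a fixed multiple of $\Gamma_{12}(h,\cdot)/\sqrt{\Gamma_{12}(h,h)}$. Hence, if $H'(\vartheta_{1})\neq0$,
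\[
H(\vartheta_{1})=\wt H(\vartheta_{2})\quad\text{implies}\quad H(\vartheta_{1}+s)=\wt H(\vartheta_{2}\pm s)\text{ for all }s.
\]
So $\wt H(\vartheta)=H(\vartheta+c)$ for some $c$, and $2c$ is a period of $H$ because both functions are even. Let $2\pi/k$ be the least period of $H$. The same implication holds with $H$ in place of $\wt H$. It shows that, outside a finite set, the fibers of $H$ are the orbits of the group $\vartheta\mapsto\pm\vartheta+2\pi j/k$.

Letting the radius tend to $0$ in Lemma \ref{coupling}, we see that $C$ and $\wt C$ have the same spectrum. So they have the same trace, and the traceless parts $b$, $\wt b$ of $-C$, $-\wt C$ have the same norm. In case (a), mix the couplings over the radius so that $\Xi$ and $\wt\Xi$ are standard Gaussian. In case (b), where $b=\wt b=0$, keep one fixed radius. Given the common norm $y$ of the traceless parts of $\Xi-C$ and $\wt\Xi-\wt C$, the directions $e$ and $\wt e$ have densities proportional to $\mathrm{e}^{y\langle b,\cdot\rangle}$ and $\mathrm{e}^{y\langle\wt b,\cdot\rangle}$, with the same constant. Fix $y>0$ for which the conditional laws of $H$ and $\wt H$ agree. Let $u(\vartheta)$ and $\wt u(\vartheta)$ be the means of the two exponentials over the respective parallels. They are smooth, even and positive. By the description of the fibers of $H$,
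\begin{equation}
\sum_{j=0}^{k-1}\big(u\,|\sin|\big)\Big(\vartheta+\frac{2\pi j}{k}\Big)=\sum_{j=0}^{k-1}\big(\wt u\,|\sin|\big)\Big(\vartheta-c+\frac{2\pi j}{k}\Big).\label{corners}
\end{equation}
The left side has corners exactly on $\pi\mathbb{Z}+(2\pi/k)\mathbb{Z}$, and the right side on the translate of this group by $c$. So $c$ belongs to the group. Replacing $\wt\omega$ by $-\wt\omega$ if necessary, we may take $c=0$.

Now compare the sizes of the corners of (\ref{corners}) at $0$. If $k$ is odd, we get $u(0)=\wt u(0)$, that is, $\langle b,\omega\rangle=\langle\wt b,\wt\omega\rangle$. If $k$ is even, we get $\cosh(y\langle b,\omega\rangle)=\cosh(y\langle\wt b,\wt\omega\rangle)$. In that case $\pi$ is a period of $H$, so we may reverse $\wt\omega$ to obtain the same equality. Hence there is $g\in O(3)$ with $g\omega=\wt\omega$ and $gb=\wt b$, and it satisfies (\ref{final}).
\end{proof}

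\subsection{The L\'{e}vy triplet from the process of eigenvalues}

We can now prove the main result.

\begin{theorem}
\label{main}Let $X$ and $Y$ be $d\times d$ Hermitian L\'{e}vy processes, $d\geq1$. Assume that $X$ is full and satisfies condition $\mathbf{E}$, and let $(\mathcal{A},\nu,\Psi)$ be its triplet. The following statements are equivalent.

(i) The eigenvalue processes $\{\lambda(X_{t}):t\geq0\}$ and $\{\lambda(Y_{t}):t\geq0\}$ have the same law.

(ii) For some $\varepsilon>0$, the processes $(\tr X_{t},\tr X_{t}^{2},\tr X_{t}^{3})$ and $(\tr Y_{t},\tr Y_{t}^{2},\tr Y_{t}^{3})$, $0\leq t\leq\varepsilon$, have the same law.

(iii) There is a nonrandom unitary matrix $U$ such that $Y$ has the law of $UXU^{\ast}$ or of $UX^{\top}U^{\ast}$. That is, the triplet of $Y$ is $(g\mathcal{A}g^{-1},\nu\circ g^{-1},g\Psi)$ for some $g\in\Gd$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii).

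Suppose first that $X_{1}$ has all exponential moments, or that (E2) holds. Then $\Vert Y_{\varepsilon}\Vert$ has the law of $\Vert X_{\varepsilon}\Vert$, so $Y_{t}$ has all moments for every $t$ by \cite[Thm. 25.3]{Sa}. The cumulants of an increment are proportional to the length of its time interval. So, for polynomials $q_{1},\dots,q_{n}$ in $p_{1},p_{2},p_{3}$, the expectations
\[
\E\prod_{j=1}^{n}q_{j}(X_{j\delta})\qquad\text{and}\qquad\E\prod_{j=1}^{n}q_{j}(Y_{j\delta})
\]
are polynomials in $\delta$. They agree for $\delta\leq\varepsilon/n$, and hence for $\delta=1$. By Theorem \ref{walk}, $Y_{1}$ has the law of $gX_{1}$ for some $g\in\Gd$. This gives (iii).

Suppose now that (E1) holds. For $c>0$ put
\[
X_{t}^{(c)}=X_{t}-\sum_{s\leq t}(X_{s}-X_{s-})1_{\{|\tr X_{s}-\tr X_{s-}|>c\}},
\]
and define $Y^{(c)}$ in the same way. By the L\'{e}vy--It\^{o} decomposition, $X^{(c)}$ is a L\'{e}vy process independent of the removed jumps. Its law on $[0,\varepsilon]$ is therefore the law of $X$ conditioned on the event that $\tr X$ has no jump of size greater than $c$ in $[0,\varepsilon]$. This event has positive probability and is determined by the trace. The same is true for $Y$, so (ii) holds for $X^{(c)}$ and $Y^{(c)}$.

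By (E1) and \cite[Thm. 25.3]{Sa}, $X_{1}^{(c)}$ has all exponential moments. It is also full for large $c$. Otherwise there would be traceless unit matrices $\Theta_{c}$ with $\langle\Theta_{c},X_{1}^{(c)}\rangle=0$ almost surely along a sequence $c\rightarrow\infty$. Since $X_{1}^{(c)}\rightarrow X_{1}$ almost surely, a limit point of $\Theta_{c}$ would contradict the fullness of $X$.

By the first part of the proof, for large $c$ the matrix $Y_{1}^{(c)}$ has the law of $g_{c}X_{1}^{(c)}$ with $g_{c}\in\Gd$. If $g$ is a limit point of $g_{c}$ as $c\rightarrow\infty$, then $Y_{1}$ has the law of $gX_{1}$.
\end{proof}

\begin{remark}
(a) For processes with rank one jumps, which are the main examples in \cite{PR}, and for matrix subordinators, fullness is the only hypothesis of Theorem \ref{main}. No moment has to be finite.

(b) If $X$ is full and has all exponential moments or satisfies (E2), Theorem \ref{walk} shows that the joint law of the eigenvalues at the times $\delta,2\delta,3\delta,\dots$ is already enough, for any $\delta>0$.

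(c) By Example \ref{exdeg}, fullness cannot be omitted. By Example \ref{exthree}, transposition cannot be omitted from (iii) when $d\geq2$, nor the third trace from (ii) when $d\geq3$. The two processes of Example \ref{exfixed} have the same eigenvalue distribution at every time, and Theorem \ref{main} shows that their eigenvalue processes nevertheless have different laws on every interval $[0,\varepsilon]$.

(d) We do not know whether condition $\mathbf{E}$ can be removed. For instance, Theorem \ref{main} does not cover non-Gaussian stable processes with traceless jumps.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} F. Benaych-Georges. Classical and free infinitely divisible distributions and random matrices. \emph{Ann. Probab.} 33 (2005), 1134--1170.

\bibitem{Bo} C. Boltner. On the structure of equidistant foliations of Euclidean space. arXiv:0712.0245 (2007).

\bibitem{Br} M.-F. Bru. Diffusions of perturbed principal component analysis. \emph{J. Multivariate Anal.} 29 (1989), 127--136.

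\bibitem{CD} T. Cabanal-Duvillard. A matrix representation of the Bercovici--Pata bijection. \emph{Electron. J. Probab.} 10 (2005), 632--661.

\bibitem{ChD} L. Chaumont and R. Doney. On distributions determined by their upward, space-time Wiener--Hopf factor. \emph{J. Theoret. Probab.} 33 (2020), 1011--1033.

\bibitem{DPR} J. A. Dom\'{\i}nguez-Molina, V. P\'{e}rez-Abreu and A. Rocha-Arteaga. Covariation representations for Hermitian L\'{e}vy process ensembles of free infinitely divisible distributions. arXiv:1207.3831 (2012).

\bibitem{Dy} F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962), 1191--1198.

\bibitem{FKM} D. Ferus, H. Karcher and H.-F. M\"{u}nzner. Cliffordalgebren und neue isoparametrische Hyperfl\"{a}chen. \emph{Math. Z.} 177 (1981), 479--502.

\bibitem{KT} M. Katori and H. Tanemura. Symmetry of matrix-valued stochastic processes and noncolliding diffusion particle systems. \emph{J. Math. Phys.} 45 (2004), 3058--3085.

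\bibitem{Kw} M. Kwa\'{s}nicki. Random walks are determined by their trace on the positive half-line. \emph{Ann. H. Lebesgue} 3 (2020), 1389--1397.

\bibitem{Lo} R. Loewy. Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.} 78 (1986), 23--64.

\bibitem{MR} R. A. E. Mendes and M. Radeschi. Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem. arXiv:1908.05796 (2019).

\bibitem{Mo} J.-J. Moreau. Proximit\'{e} et dualit\'{e} dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{PPR} J.-L. P\'{e}rez, V. P\'{e}rez-Abreu and A. Rocha-Arteaga. Hermitian functional representation of free L\'{e}vy processes. arXiv:1511.03362 (2015).

\bibitem{PR} V. P\'{e}rez-Abreu and A. Rocha-Arteaga. On the process of the eigenvalues of a Hermitian L\'{e}vy process. arXiv:1505.05125 (2015).

\bibitem{Sa} K. Sato. \emph{L\'{e}vy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

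\bibitem{SYY} J. Song, J. Yao and W. Yuan. Recent advances on eigenvalues of matrix-valued stochastic processes. arXiv:2109.12262 (2021).

\bibitem{Th} G. Thorbergsson. Isoparametric foliations and their buildings. \emph{Ann. of Math.} 133 (1991), 429--446.

\end{thebibliography}

\end{document}
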